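# What a Short Secret Key Buys in Differentially Private Multi-party Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ parties who hold one bit each and communicate by broadcast, subject to $\varepsilon$-differential privacy of the transcript. If they share no secret, randomized response is known to be optimal, and the advantage in computing XOR is exponentially small. With a $k$-bit secret key they can match a trusted curator. We determine what happens in between as $k\to\infty$.

A key of $Rk$ bits is worth a curator with privacy level $\varepsilon-\varepsilon_R$, where $\varepsilon_R$ is the level at which the noise bit of randomized response has entropy $R$. A two-round protocol simulates every such curator with subexponentially many outputs. No interactive protocol does better for XOR, or for counting under any monotone cost, even with approximate privacy.

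For XOR, a non-interactive correlated randomized response attains the same limit against coalitions of $k-1$ parties, with negligible $\delta$. For pure privacy against such coalitions we find the optimum for every $k$ and every key length. We also give tight bounds for keys too short to simulate any nontrivial curator.

## 1 Introduction

In multi-party differential privacy, several parties compute a function of their inputs over a public channel. The transcript must leave each input uncertain, even to someone who knows all the other inputs. Kairouz, Oh and Viswanath [1] solved this problem for parties holding one bit each: publishing independently randomized bits is optimal for every function and every accuracy measure. For XOR the best success probability is $(1+\rho^k)/2$, where $\rho=\tanh(\varepsilon/2)$. Parties able to pool their bits would achieve $(1+\rho)/2$.

Their proof rests on one structural fact. The probability of a transcript, as a function of the $k$ inputs, is a tensor of rank one. This holds because the parties' secret coins are independent. If they share a secret key with $2^\ell$ possible values, the tensor can have nonnegative rank $2^\ell$. At $\ell=k$ the rank constraint disappears, and the parties can pool their bits using one-time pads.

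We ask how accuracy depends on this rank. The answer is an exchange rate between key and privacy. Let $\varepsilon_R$ be the privacy level at which randomized response uses a noise bit of entropy $R$. Then

> *a key of $R$ bits per party is worth a trusted curator with privacy level $\varepsilon-\varepsilon_R$.*

For example, take $\varepsilon=2$ and many parties. With fewer than $0.527$ key bits per party, the success probability for XOR tends to $50\%$. With $0.84$ bits the optimum is $73\%$, and with one bit it is the curator's $88\%$.

The protocol is simple. The key supplies the noise bits of a randomized response at level $\varepsilon_R$. A party who knows the key removes the noise and acts as the curator with the remaining budget.

The main work is to show that splitting the budget in this way is optimal. A short key forces the transcript to leak $\Theta(k)$ bits about the inputs, while the XOR is a single bit. Entropy accounting alone therefore cannot separate success probability $60\%$ from $80\%$. One might hope that the two leaks could share a budget.

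We show that they must add. Reveal the inputs in random order. Unless the transcript is useless, the rank bound forces a time at which many unrevealed bits are predictable. At most times, a typical unrevealed bit is also nearly independent of the sum of the inputs. The posterior odds of that bit and of the sum then multiply, and privacy bounds their product.

**Related Work.** The keyless case was treated for two parties by Goyal et al. [2] and in general in [1]. Keyless counting has error $\Omega(\sqrt k)$ [3, 4].

The study of key length under other secrecy criteria begins with Shannon [5]. The closest results concern secure summation. Zhao and Sun [6] prove that perfect secrecy requires $k-1$ key bits per summed bit. Chou, Kliewer and Yener [7] trade randomness against mutual-information leakage, for long input sequences and one-way communication. Both recover the sum itself, so key length is not traded against accuracy.

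Correlated noise is an established way to improve distributed differential privacy [8, 9]. Canonne, Su and Vadhan [10] count the coins used by a curator. Here private coins are free and only the shared secret is counted. To our knowledge, the optimal accuracy at intermediate key rates was not known.

Several ingredients are borrowed. Privacy is known to bound posterior entropy from below [11, 12], which suggests where the threshold lies. Our benchmark for counting is the geometric mechanism of Ghosh, Roughgarden and Sundararajan [13]. Revealing random coordinates to remove correlations is the pinning technique of [14, 15]. The XOR bound was suggested by Harper's isoperimetric theorem [16], although the proof does not use it. Our treatment of atypical noise is in the spirit of propose-test-release [17].

## 2 Problem formulation

Party $i\in[k]$ holds $x_i\in\{0,1\}$. We write $|x|$ for Hamming weight, $e_i$ for the $i$-th unit vector, and $h$ for binary entropy in bits. The privacy level $\varepsilon>0$ is fixed, with $\lambda=e^\varepsilon$ and $\rho=\tanh(\varepsilon/2)$. Asymptotic statements concern sequences of protocols as $k\to\infty$.

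**Keyed protocols.** Before the inputs arrive, a key $K=(K_1,\dots,K_k)$ is drawn from a publicly known distribution, and party $i$ receives $K_i$. The shares may be correlated arbitrarily. In particular, they may all be equal. The key has *length* $\ell$ if $K$ takes at most $2^\ell$ values, and *rate* $R$ if $\ell\le Rk+o(k)$.

The parties have unlimited private coins, follow the protocol, and broadcast for any number of rounds. The transcript $\tau$ takes countably many values. Grouping message probabilities by speaker gives

$$
\mathbb P(K=\kappa,\tau\mid x)=\mathbb P(K=\kappa)\prod_{i=1}^k u_i(\tau,\kappa_i,x_i) \tag{1}
$$

for nonnegative functions $u_i$. Thus $x\mapsto\mathbb P(\tau\mid x)$ has nonnegative tensor rank at most $2^\ell$.

Throughout, $X$ denotes a uniformly random input and $S=|X|$. By (1), the bits of $X$ are independent given $(K,\tau)$. Write

$$
\beta_i=\mathbb E[(-1)^{X_i}\mid K,\tau],
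$$

which depends only on $K_i$ and $\tau$. Let $c(K,\tau)$ be a most likely value of $X$ given $(K,\tau)$. Let $\mathcal C_\tau$ be the set of these *centers* as $K$ varies, so that $|\mathcal C_\tau|\le2^\ell$.

**Privacy.** A protocol is $(\varepsilon,\delta)$-*private* if, for every $x$, $i$ and set $B$ of transcripts,

$$
\mathbb P(\tau\in B\mid x)\le\lambda\,\mathbb P(\tau\in B\mid x\oplus e_i)+\delta. \tag{2}
$$

It is $\varepsilon$-*private* if $\delta=0$, which is the definition in [1]. It is *coalition-private* if, for each $i$, condition (2) holds with $(\tau,K_{-i})$ in place of $\tau$. The two notions coincide when there is no key.

A $\theta$-*curator* is any randomized map $M(\cdot\mid x)$ that is $\theta$-private, with no rank constraint.

**Accuracy.** An observer estimates a function of $x$ from the transcript, without the key. Accuracy is measured either on average over $X$ or in the worst case over $x$. Appending the estimate to $\tau$ preserves (1) and (2), so we may assume that it is a function of $\tau$. Estimates of $S$ are integers.

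A $\theta$-curator can report XOR correctly with probability $e^\theta/(1+e^\theta)$. It can also report the count with two-sided geometric noise $Z_\theta$, where $\mathbb P(Z_\theta=j)\propto e^{-\theta|j|}$ and

$$
\mathbb P(|Z_\theta|>w)=\frac{2e^{-\theta w}}{1+e^\theta},\qquad w=0,1,2,\dots
$$

**Randomized response.** At level $a\ge0$, randomized response flips a bit with probability $1/(1+e^a)$. The entropy of its noise bit,

$$
\mathsf R(a)=h\Big(\frac1{1+e^a}\Big),
$$

decreases strictly from $1$ to $0$. For $0<R<1$ define

$$
\varepsilon_R=\mathsf R^{-1}(R),\qquad p_R=\frac1{1+e^{\varepsilon_R}},\qquad \theta_R=\max\{\varepsilon-\varepsilon_R,\,0\}.
$$

## 3 Main Result

**Theorem 3.1.** *Fix $\varepsilon>0$ and $0<R<1$.*

*(a) Suppose $\theta_R>0$, and let $M$ be any $\theta_R$-curator with $2^{o(k)}$ possible outputs. For large $k$ there is a two-round $\varepsilon$-private protocol of key rate $R$ whose last message is, on every input $x$, within total variation distance $e^{-\sqrt k}$ of $M(\cdot\mid x)$.*

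*(b) Consider any $(\varepsilon,o(1))$-private protocol of key rate $R$. Every estimate $\hat f$ of XOR and every estimate $\hat S$ of the count satisfy, for each fixed integer $w\ge0$,*

$$
\limsup_{k\to\infty}\mathbb P(\hat f=X_1\oplus\dots\oplus X_k)\le\frac{e^{\theta_R}}{1+e^{\theta_R}},
\qquad
\liminf_{k\to\infty}\mathbb P(|\hat S-S|>w)\ge\frac{2e^{-\theta_Rw}}{1+e^{\theta_R}}.
$$

The simulation has pure privacy and works on every input. The converse allows approximate privacy and holds on average. Hence the choice among these conventions does not affect the limit.

**Corollary 3.2.** *Let $\mathsf R(\varepsilon)<R<1$. The following limits hold at key rate $R$, for average or worst-case accuracy and for $\delta=0$ or $\delta=o(1)$.*

- *The optimal success probability for XOR is $\frac12+\frac12\tanh\frac{\varepsilon-\varepsilon_R}{2}$.*
- *For every nonnegative, nondecreasing, polynomially bounded cost $g$, the optimal expected cost $g(|\hat S-S|)$ is $\mathbb E\,g(|Z_{\varepsilon-\varepsilon_R}|)$. One protocol attains this for all such $g$.*

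*Proof.* Apply (a) to the two curators of Section 2, clipping the noisy count to $\{0,\dots,k\}$. The matching bounds follow from (b). For a general cost, write

$$
\mathbb E\,g(|\hat S-S|)=g(0)+\sum_{w\ge0}\big(g(w+1)-g(w)\big)\,\mathbb P(|\hat S-S|>w)
$$

and apply Fatou's lemma. ∎

### 3.1 Proof of Theorem 3.1

#### 3.1.1 Proof for the simulation

Let $M$ have $m$ outputs, and set

$$
\eta=\sqrt{\frac{\ln m+\sqrt k}{k}}=o(1),\qquad a=\varepsilon_R-\eta,\qquad p=\frac1{1+e^a},\qquad r=\lceil(p+2\eta)k\rceil.
$$

The common key is the set of positions of the first $r$ ones in an i.i.d. Bernoulli$(p)$ string of length $k$. If there are fewer than $r$ ones, it lists them all. For large $k$ we have $r\le k/2$, so the key has at most $2^{kh(r/k)}=2^{Rk+o(k)}$ values.

The key defines a noise vector $N$. If it lists fewer than $r$ positions, $N$ is their indicator vector. Otherwise it determines $N$ up to the last listed position, and each later party draws its own Bernoulli$(p)$ noise bit. Thus $N$ is exactly i.i.d. Bernoulli$(p)$. Every party can compute $u=\eta\,(r-|N|)_+$ from the key.

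1. Each party broadcasts $\tilde x_i=x_i\oplus N_i$.
2. If $u=0$, party 1 broadcasts a uniformly random output. Otherwise it recovers $x=\tilde x\oplus N$ and samples from $M(\cdot\mid x)$. It broadcasts that sample with probability $e^u/(e^u+m-1)$, and each other output with probability $1/(e^u+m-1)$.

In both cases,

$$
\mathbb P(\tilde x,y\mid x)=\mathbb P(N=x\oplus\tilde x)\cdot\frac{1+(e^u-1)M(y\mid x)}{e^u+m-1},
\qquad u=\eta\,(r-|x\oplus\tilde x|)_+.
$$

Flip one bit of $x$. The first factor changes by a factor of at most $e^a$. With $u$ held fixed, the fraction changes by a factor of at most $e^{\theta_R}$.

The flip also changes $u$ by at most $\eta$. The logarithmic derivatives in $u$ of the numerator and denominator both lie in $[0,1]$, so this costs a further factor of at most $e^\eta$. Since $a+\theta_R+\eta=\varepsilon$, the protocol is $\varepsilon$-private.

By Hoeffding's inequality, $|N|\le(p+\eta)k$ except with probability $e^{-2\eta^2k}$. When this holds, $u\ge\eta^2k$. The total variation error is therefore at most

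$$
e^{-2\eta^2k}+(m-1)e^{-\eta^2k}\le me^{-\eta^2k}=e^{-\sqrt k}. \qquad ∎
$$

**Remark 3.3.** A key of fair bits attains the same limits. Every key value above has probability at least $p^r(1-p)^{k-r}=2^{-Rk-o(k)}$. So $Rk+o(k)$ fair bits can reproduce all these probabilities within factors $1\pm1/k$. This costs $O(1/k)$ in privacy, which is absorbed by lowering $a$.

#### 3.1.2 Proof for the converse

We give the observer side information, and show that its posterior on $S$ still cannot fall off steeply in both directions.

**Definition 3.4.** A distribution $P$ on $\mathbb Z$ is $(\theta,\eta)$-*smooth* if there are $s,t>0$ with $s+t=2\theta$ such that, for all $B\subseteq\mathbb Z$,

$$
P(B)\le e^sP(B+1)+\eta,\qquad P(B+1)\le e^tP(B)+\eta.
$$

The next lemma says that unequal slopes do not improve on the geometric distribution. It is proved in Section A.1.

**Lemma 3.5.** *Let $P$ be $(\theta,\eta)$-smooth. Each parity class has mass at most $e^\theta/(1+e^\theta)+\eta$. The complement of any $L=2w+1$ consecutive integers has mass at least*

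$$
\frac{2e^{-\theta w}}{1+e^\theta}-Le^{2L\theta}\eta.
$$

**Lemma 3.6.** *Under the assumptions of Theorem 3.1(b), fix $\theta>\theta_R$ and $\eta>0$. There is a random variable $W$, which determines $\tau$, such that the law of $S$ given $W$ is $(\theta,\eta)$-smooth with probability $1-o(1)$.*

Part (b) follows from these lemmas. The estimates are functions of $W$, so Lemma 3.5 applies conditionally on $W$. Let $k\to\infty$, then $\eta\downarrow0$, and finally $\theta\downarrow\theta_R$.

The proof of Lemma 3.6 uses an entropy inequality, proved in Section A.2.

**Lemma 3.7.** *Let $a,b\ge0$, and let $q$ be a random variable with mean $1/2$ and $-a\le\ln\frac q{1-q}\le b$. Then $\mathbb E\,h(q)\ge\mathsf R\big(\frac{a+b}2\big)$.*

We now prove Lemma 3.6 in four steps.

**Inputs far from every center.** Introduce a flag $F\in\{0,1\}$ with

$$
\mathbb P(F=0\mid X,K,\tau)=\phi(X,\tau):=\min\{1,\ d(X,\mathcal C_\tau)/\sqrt k\},
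$$

where $d$ is Hamming distance. Put $Y=(\tau,F)$. One bit flip changes $\phi$ by at most $k^{-1/2}$, so $Y$ is $(\varepsilon,\delta')$-private with $\delta'=\delta+k^{-1/2}=o(1)$.

Given $(K,\tau)$, we can generate $X$ as follows. Put each $i$ in a set $J$ independently with probability $1-|\beta_i|$. Make $X$ uniform on $J$ and equal to $c(K,\tau)$ elsewhere.

Fix $B\subseteq\mathbb Z$, and let $G=\mathbf 1\{S\in B\}-\mathbf 1\{S\in B+1\}$ and $n_0=\lceil k^{1/3}\rceil$. Condition also on $J$.

- If $|J|<n_0$, then $\phi\le n_0/\sqrt k$.
- Otherwise choose $n_0$ coordinates of $J$ and condition on all other bits. Now $\phi$ is within $n_0/\sqrt k$ of a constant in $[0,1]$. Also, $S$ is a shifted Binomial$(n_0,1/2)$, so $|\mathbb E\,G|\le2^{-n_0}\binom{n_0}{\lfloor n_0/2\rfloor}\le n_0^{-1/2}$.

In either case $|\mathbb E[\phi G]|=O(k^{-1/6})$. The set $B$ may depend on $\tau$, so averaging gives

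$$
\sum_\tau\sup_B\big|\mathbb P(\tau,F=0,S\in B)-\mathbb P(\tau,F=0,S\in B+1)\big|=O(k^{-1/6}).
$$

By Markov's inequality, with probability $1-o(1)$ either $F=1$ or the law of $S$ given $Y$ is $(\theta,\eta)$-smooth.

**Revealing bits in random order.** Let $\pi$ be an independent uniform permutation of $[k]$. Let $W_n$ consist of $Y$, the indices $\pi(1),\dots,\pi(n)$, and the bits of $X$ at those indices. For an unrevealed index $i$, put $q_{n,i}=\mathbb P(X_i=1\mid W_n)$. Let $P_n$ be the law of $S$ given $W_n$.

For $q\in[0,1]$ and a distribution $P$ on $\mathbb Z$, define

$$
\Delta(q,P)=\sum_j\big[(1-q)P(j)-\lambda qP(j+1)\big]_++\sum_j\big[qP(j+1)-\lambda(1-q)P(j)\big]_+.
$$

For $0\le n<k$, let $\bar\Delta_n$, $\bar q_n$ and $\bar h_n$ be the averages of $\Delta(q_{n,i},P_n)$, $q_{n,i}$ and $h(q_{n,i})$ over the unrevealed $i$. We claim that

$$
\frac1k\sum_n\mathbb E\,\bar\Delta_n\le\delta'+(1+\lambda)\sqrt{\frac{2\ln(k+1)}k},
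\qquad
\frac1k\sum_n\mathbb E\Big|\bar q_n-\frac12\Big|\le\frac1{\sqrt k}. \tag{3}
$$

For the first bound, let $i=\pi(n+1)$, a uniformly random unrevealed index. Let $Q$ be the joint law of $(X_i,S)$ given $(W_n,i)$. Its marginals are Bernoulli$(q_{n,i})$ and $P_n$.

Changing $x_i$ from $0$ to $1$ raises the count by one and preserves the revealed bits. Hence, for each fixed order,

$$
\mathbb E\sum_j[Q(0,j)-\lambda Q(1,j+1)]_+
\le2^{-k}\sum_{x:\,x_i=0}\sum_y\big[\mathbb P(y\mid x)-\lambda\mathbb P(y\mid x\oplus e_i)\big]_+\le\frac{\delta'}2.
$$

The same bound holds with $Q(0,j)$ and $Q(1,j+1)$ exchanged.

Replacing $Q$ by the product $Q'$ of its marginals turns these two sums into $\Delta(q_{n,i},P_n)$. It changes their total by at most $(1+\lambda)\|Q-Q'\|_1$. Pinsker's inequality gives $\mathbb E\|Q-Q'\|_1^2\le2I(X_i;S\mid W_n,i)$, in nats. By the chain rule, these mutual informations sum over $n$ to at most $\ln(k+1)$. Cauchy–Schwarz now gives the first bound in (3).

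For the second bound, $\bar q_n$ is a conditional expectation of the mean of $k-n$ independent fair bits. Thus $\mathbb E|\bar q_n-1/2|\le1/(2\sqrt{k-n})$, and summing proves the claim.

**Using the rank bound.** When $F=1$, the input lies within distance $\sqrt k$ of $\mathcal C_\tau$. There are at most $2^\ell(k+1)^{\sqrt k}$ such points. Let $\mathbb P(X\mid Y)$ denote the posterior probability of the actual input. Then

$$
\mathbb P\big(F=1,\ \mathbb P(X\mid Y)<2^{-\ell-k^{2/3}}\big)\le(k+1)^{\sqrt k}\,2^{-k^{2/3}}=o(1).
$$

Write $-\log_2\mathbb P(X\mid Y)=\sum_n\xi_n$, where $\xi_n=-\log_2\mathbb P(X_{\pi(n+1)}\mid W_n,\pi(n+1))$. We have $\mathbb E[\xi_n\mid W_n]=\bar h_n$ and $\mathbb E[\xi_n^2\mid W_n]\le3$. The variables $\xi_n-\bar h_n$ are martingale differences, so their sum has variance at most $3k$. By Chebyshev's inequality, outside an event of probability $o(1)$,

$$
F=1\quad\Longrightarrow\quad\frac1k\sum_n\bar h_n\le\frac{\ell+2k^{2/3}}k\le R+o(1). \tag{4}
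$$

Fix a small constant $\zeta>0$. Call time $n$ *good* if

$$
\bar\Delta_n\le\zeta^2,\qquad|\bar q_n-\tfrac12|\le\zeta,\qquad\bar h_n\le R+\zeta. \tag{5}
$$

By (3), the fraction of times that violate either of the first two conditions tends to zero in probability. When the bound in (4) holds, the fraction that violate the third is at most $(R+o(1))/(R+\zeta)$, which is bounded away from one. So with probability $1-o(1)$, either $F=0$ or a good time exists.

Set $\sigma=0$ if $F=0$. Otherwise let $\sigma$ be the first good time, or $k$ if there is none. Put $W=W_\sigma$. Since $\sigma$ is a stopping time, the law of $S$ given $W$ is $P_\sigma$.

**Smoothness at a good time.** It remains to show that (5) forces $P_n$ to be $(\theta,\eta)$-smooth when $\zeta$ is small enough in terms of $\varepsilon,R,\theta,\eta$. Suppose not. Then, along a sequence $\zeta\to0$, there are finite families $(q_i)$ and distributions $P$ that satisfy (5), with $P$ not $(\theta,\eta)$-smooth.

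Discard the indices with $\Delta(q_i,P)>\zeta$. They form a fraction at most $\zeta$. The remaining $q_i$ have mean within $2\zeta$ of $1/2$ and mean entropy at most $R+2\zeta$. Let $q_-$ and $q_+$ be the least and greatest of them. Pass to a subsequence along which $q_-$, $q_+$ and the empirical distribution of the remaining $q_i$ all converge.

Dropping the positive parts in $\Delta$ shows that each remaining $q$ satisfies $1-q\le\lambda q+\zeta$ and $q\le\lambda(1-q)+\zeta$. Since the limiting mean is $1/2$,

$$
\ln\frac{q_-}{1-q_-}\to-a,\qquad\ln\frac{q_+}{1-q_+}\to b
$$

for some $a,b\in[0,\varepsilon]$. Lemma 3.7, applied to the limiting distribution, gives $\mathsf R(\frac{a+b}2)\le R$. Hence $a+b\ge2\varepsilon_R$, and

$$
(\varepsilon-a)+(\varepsilon-b)<2\theta.
$$

Choose $s>\varepsilon-a$ and $t>\varepsilon-b$ with $s+t=2\theta$. Both are positive. The bounds $\Delta(q_\pm,P)\le\zeta$ imply, for every $B$,

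$$
P(B)\le\frac{\lambda q_-}{1-q_-}P(B+1)+\frac{\zeta}{1-q_-},
\qquad
P(B+1)\le\frac{\lambda(1-q_+)}{q_+}P(B)+\frac\zeta{q_+}.
$$

The two coefficients tend to $e^{\varepsilon-a}<e^s$ and $e^{\varepsilon-b}<e^t$, and the additive terms tend to zero. So $P$ is eventually $(\theta,\eta)$-smooth, a contradiction. This proves Lemma 3.6 and Theorem 3.1. ∎

### 3.2 XOR computation against coalitions

The protocol of Section 3.1.1 protects the inputs from the observer, but a holder of the whole key learns them. For XOR this trust is unnecessary, provided a negligible $\delta$ is allowed. With $\delta=0$ the answer is very different.

**Theorem 3.8.**

*(a) Let $\mathsf R(\varepsilon)<R<1$. For large $k$ there is an $(\varepsilon,e^{-\sqrt k})$-coalition-private protocol of key rate $R$ that computes XOR with probability $e^{\theta_R}/(1+e^{\theta_R})-o(1)$ on every input. It is non-interactive, and each party receives one bit and sends one bit.*

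*(b) For all integers $1\le\ell\le k$, the optimal average and worst-case success probabilities for XOR, over $\varepsilon$-coalition-private protocols with key length $\ell$, both equal*

$$
\frac{1+\rho^{\,k-\ell+1}}2.
$$

Part (a) is optimal by Theorem 3.1(b). Part (b) extends the XOR bound of [1]: each key bit after the first removes exactly one factor of $\rho$. Under pure coalition privacy, the advantage is therefore exponentially small at every rate $R<1$.

*Proof of (a).* Let $r=\lceil p_Rk+k^{3/4}\rceil$. Draw $N$ from the distribution

$$
\mu(z)\propto\exp\big(-\varepsilon_R|z|-\theta_R\,(|z|\bmod2)\big)\,\mathbf 1\{|z|\le r\}.
$$

Party $i$ receives $K_i=N_i$ and broadcasts $x_i\oplus N_i$. The observer outputs the XOR of the messages. The key has at most $2^{kh(r/k)}$ values, so its rate is $R$.

Given $x_{-i}$, the coalition's view is equivalent to $(N_{-i},x_i\oplus N_i)$. We have $\mu(z)\le\lambda\mu(z\oplus e_i)$ unless $|z|=r$. Coalition privacy thus holds with $\delta=\mu(|z|=r)$. The density of $\mu$ relative to i.i.d. Bernoulli$(p_R)$ bits is bounded, so Hoeffding's inequality gives $\delta=O(e^{-2\sqrt k})$.

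Under i.i.d. Bernoulli$(p_R)$ bits, each parity has probability $1/2+o(1)$, and the truncation removes mass $o(1)$. Therefore $\mu(|z|\text{ even})\to1/(1+e^{-\theta_R})$, as required. ∎

*Proof of (b).* To attain the bound, give the first $\ell$ parties noise bits drawn from $\mu(z)\propto e^{-\varepsilon(|z|\bmod2)}$ on $\{0,1\}^\ell$. The others use ordinary randomized response at level $\varepsilon$. Each noise bit has odds at most $\lambda$ given all the others. The total parity of the noise has bias $\rho\cdot\rho^{k-\ell}$.

For the converse, fix $\tau$, and let $\mathcal K$ be the support of $K$ given $\tau$. The posterior bias of XOR is $\mathbb E[\prod_i\beta_i(K_i)\mid\tau]$. It suffices to bound its absolute value by $\rho^{k-\ell+1}$. Coalition privacy gives

$$
\big|\mathbb E[\beta_i(K_i)\mid\tau,K_{-i}]\big|=\big|\mathbb E[(-1)^{X_i}\mid\tau,K_{-i}]\big|\le\rho. \tag{6}
$$

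Call party $i$ *exposed* at $\kappa\in\mathcal K$ if $|\beta_i(\kappa_i)|>\rho$. In that case (6) yields another point $\kappa'\in\mathcal K$ that differs from $\kappa$ only in coordinate $i$.

If every party in a set $J$ is exposed at $\kappa$, then at least $2^{|J|}$ points of $\mathcal K$ agree with $\kappa$ outside $J$. To see this, choose $i\in J$ and apply induction to $J\setminus\{i\}$ at both $\kappa$ and $\kappa'$. The two resulting sets of points are disjoint. So at most $\ell$ parties are exposed at any point.

If at most $\ell-1$ parties are exposed at every point, then $|\prod_i\beta_i|\le\rho^{k-\ell+1}$ throughout $\mathcal K$.

Otherwise some $\kappa$ has an exposed set $J$ of size exactly $\ell$. Since $|\mathcal K|\le2^\ell$, every point of $\mathcal K$ agrees with $\kappa$ outside $J$. The $k-\ell$ parties outside $J$ are then never exposed. Choose $i\in J$ and condition on $K_{-i}$. Inequality (6) supplies the remaining factor of $\rho$. ∎

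### 3.3 Keys below the threshold

When $R<\mathsf R(\varepsilon)$, Theorem 3.1 rules out constant advantage for XOR and bounded error for counting. The key still helps, by an amount we can determine. Let $D$ denote binary relative entropy in bits. The proof of the following is in Section A.3.

**Theorem 3.9.** *Let $0<R<\mathsf R(\varepsilon)$ and $p=1/(1+\lambda)$.*

*(a) Over $\varepsilon$-private protocols of key rate $R$, the optimal average and worst-case success probabilities for XOR are $\frac12+2^{-kD(p_R\|p)+o(k)}$.*

*(b) Over $(\varepsilon,o(1))$-private protocols of key rate $R$, the least attainable limit of $\mathbb E(\hat S-S)^2/k$ is $q(1-q)$, where $q<1/2$ solves $h(q)=\mathsf R(\varepsilon)-R$.*

## 4 Discussion

**Other functions.** The simulation is universal, and the converse shows that no better universal exchange rate exists. Particular functions can be easier. For example, a function of one input bit needs no key. We do not know which functions are exactly as hard as XOR and counting.

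**Counting against coalitions.** Theorem 3.1(b) also bounds coalition-private protocols, but we have matched it against coalitions only for XOR. The optimal key rate for coalition-private counting remains open.

**Pure privacy below the threshold.** The protocol for Theorem 3.9(b) has a vanishing but positive $\delta$. We do not know whether its constant is attainable with $\delta=0$.

**Multiple bits.** With larger inputs, the posterior given the key and transcript is still a product. A party can then change the function value in several ways, so the two slopes of Definition 3.4 no longer describe all the constraints. The corresponding exchange rate is open.

## A Appendix

### A.1 Proof of Lemma 3.5

One of $s,t$ is at most $\theta$. Translation by one exchanges the parity classes, so the mass $v$ of either class satisfies $v\le e^\theta(1-v)+\eta$. This proves the first claim.

For the second, translate the interval to $[-w,w]$. Let $T_+$ and $T_-$ be the masses above and below it. For $0\le j\le L$, split $\mathbb Z$ into $[w+1-j,\infty)$ and $(-\infty,w-j]$. Apply smoothness to shift the first set $j$ steps to the right and the second $L-j$ steps to the left. This gives

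$$
e^{sj}T_++e^{t(L-j)}T_-\ge1-Le^{2L\theta}\eta,\qquad j=0,\dots,L.
$$

By scaling, it suffices to show that $T_++T_-\ge2e^{-\theta w}/(1+e^\theta)$ for all nonnegative $T_\pm$ satisfying these constraints with right side $1$.

The minimum of this linear program is attained at a vertex. If either variable is zero, the other is at least $1$ and we are done. Otherwise two of the displayed constraints are tight. Their left side is strictly convex in $j$, so the tight indices are consecutive, say $j$ and $j+1$. Solving the two equations gives

$$
T_+=\frac{\sinh(t/2)}{\sinh\theta}\,e^{-s(j+1/2)},\qquad
T_-=\frac{\sinh(s/2)}{\sinh\theta}\,e^{-t(L-j-1/2)}.
$$

Let $\varphi(u)=\ln\frac{\sinh(u/2)}{u/2}$, the cumulant generating function of the uniform distribution on $[-\frac12,\frac12]$. On $u\ge0$ it is nonnegative, increasing and convex, so $u\varphi(u)$ is convex.

Apply the arithmetic–geometric mean inequality with weights $t/(2\theta)$ and $s/(2\theta)$. Then use this convexity and $st\le\theta^2$:

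$$
(T_++T_-)\sinh\theta\ge\theta\exp\Big(\frac{t\varphi(t)+s\varphi(s)-stL}{2\theta}\Big)\ge\theta\,e^{\varphi(\theta)-\theta L/2}.
$$

Thus $T_++T_-\ge e^{-\theta L/2}/\cosh(\theta/2)=2e^{-\theta w}/(1+e^\theta)$. ∎

### A.2 Proof of Lemma 3.7

If $a=0$ or $b=0$, then $q=1/2$ almost surely and the claim holds. Otherwise, by concavity of $h$, we may assume that $q$ takes only its two extreme values.

Put $\alpha=a/2$, $\alpha'=b/2$ and $c=\alpha+\alpha'$. The mean constraint gives the lower value probability $\sinh\alpha'\cosh\alpha/\sinh c$. Since $(1-\mathsf R(2\alpha))\ln2=\alpha\tanh\alpha-\ln\cosh\alpha$, the quantity $(1-\mathbb E\,h(q))\ln2\cdot\sinh c$ equals

$$
\Psi=c\sinh\alpha\sinh\alpha'-\sinh\alpha'\cosh\alpha\,\ln\cosh\alpha-\sinh\alpha\cosh\alpha'\,\ln\cosh\alpha'.
$$

Hold $c$ fixed, and assume by symmetry that $d=\alpha'-\alpha\ge0$. Differentiating with $\alpha'=c-\alpha$ gives

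$$
\frac{\partial\Psi}{\partial\alpha}=c\sinh d-\cosh d\cdot\ln\frac{\cosh\alpha'}{\cosh\alpha}.
$$

By convexity of $\operatorname{artanh}$ on $[0,1)$,

$$
\ln\frac{\cosh\alpha'}{\cosh\alpha}=2\operatorname{artanh}\Big(\tanh\frac c2\,\tanh\frac d2\Big)\le c\tanh\frac d2\le c\tanh d.
$$

So the derivative is nonnegative, and $\Psi$ is largest at $\alpha=\alpha'$. At that point $\mathbb E\,h(q)=\mathsf R(c)$. ∎

### A.3 Proof of Theorem 3.9

**Converse for XOR.** Since $|\beta_i|\le(1+|\beta_i|)/2$, we have

$$
\prod_i|\beta_i|\le\mathbb P\big(X=c(K,\tau)\mid K,\tau\big).
$$

The absolute posterior bias of XOR is therefore at most $\mu(\mathcal C_\tau)$, where $\mu$ is the law of $X$ given $\tau$.

By privacy, under $\mu$ each bit has conditional probabilities in $[p,1-p]$ given all other bits, and hence also given the preceding bits. Put $\alpha=\varepsilon_R/\varepsilon>1$ and $A=p^\alpha+(1-p)^\alpha$. Summing over one coordinate at a time gives $\sum_x\mu(x)^\alpha\le A^k$. By Hölder's inequality,

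$$
\mu(\mathcal C_\tau)\le2^{\ell(1-1/\alpha)}A^{k/\alpha}\le2^{-kD(p_R\|p)+o(k)}.
$$

The last step uses $p_R=p^\alpha/A$, which gives $-D(p_R\|p)=R(1-1/\alpha)+(\log_2A)/\alpha$.

**Protocol for XOR.** Run the protocol of Section 3.1.1 with $a=\varepsilon-2/k$, $\eta=1/k$ and $r=\lfloor p_Rk\rfloor$. Let $M$ report XOR through randomized response at level $1/k$. The same privacy calculation applies, and the key has rate $R$. On every input, twice the success probability minus one equals

$$
\tanh\frac1{2k}\cdot\mathbb E\tanh\frac u2\ \ge\ \tanh^2\frac1{2k}\cdot\mathbb P(|N|=r-1)=2^{-kD(p_R\|p)-o(k)}.
$$

**Converse for counting.** Every $(\varepsilon,\delta)$-private channel with binary input is a post-processing of the following one [18]: with probability $\delta$ it openly reveals the bit, and otherwise it applies randomized response at level $\varepsilon$. Hence $H(X_i\mid X_{-i},\tau)\ge(1-\delta)\mathsf R(\varepsilon)$. By conditional independence and the chain rule,

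$$
\sum_iH(X_i\mid K,\tau)=H(X\mid K,\tau)\ge H(X\mid\tau)-\ell\ge k\,h(q)-o(k).
$$

A bit of variance $v$ has entropy

$$
1-\sum_{n\ge1}\frac{(1-4v)^n}{2n(2n-1)\ln2},
$$

which is strictly increasing and concave in $v$. Jensen's inequality gives

$$
\mathbb E(\hat S-S)^2\ge\sum_i\mathbb E\operatorname{Var}(X_i\mid K,\tau)\ge kq(1-q)-o(k).
$$

**Protocol for counting.** Choose $\gamma$ with $q(1-\gamma)+\gamma(1-q)=p$, and let $\ell=\lceil Rk+2k^{2/3}\rceil$.

1. Party 1 broadcasts a codebook of $2^\ell$ independent strings, each with $k$ i.i.d. Bernoulli$(\gamma)$ entries. A uniform common key selects one string $C$.
2. Party $i$ flips $x_i$ with probability $q$ to obtain $z_i$, and broadcasts $z_i\oplus C_i$.
3. Party 1 recovers $z$ and broadcasts $|z|+U$, with $U$ uniform on $\{1,\dots,\lceil k^{1/4}\rceil\}$.

The estimate $\mathbb E[S\mid z]=qk+(1-2q)|z|$ has mean squared error $kq(1-q)$. Using $|z|+U$ in place of $|z|$ and rounding adds $o(k)$.

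For privacy, first suppose that $C$ is drawn afresh, independently of the codebook. Replacing $|z|$ by $|z|-z_i$ changes the transcript law by at most $k^{-1/4}$ in total variation. After that replacement, $x_i$ enters only through $z_i\oplus C_i$, an independent randomized response at level $\varepsilon$. So this ideal version is $(\varepsilon,o(1))$-private.

To compare it with the real protocol, we use the soft covering lemma [19, 20]. Let $(C,V)$ be any finite random pair. Feed the channel from $C$ to $V$ a uniformly chosen word from a codebook of $2^\ell$ independent copies of $C$. For every real $b$, the expected total variation distance between the output law and the law of $V$ is at most

$$
\mathbb P\Big(\log_2\frac{\mathbb P(V\mid C)}{\mathbb P(V)}>b\Big)+2^{(b-\ell)/2}.
$$

Fix $x$, and take $V=(z\oplus C,|z|)$ and $b=Rk+k^{2/3}$. Then

$$
\log_2\frac{\mathbb P(V\mid C)}{\mathbb P(V)}\le\log_2\frac{\mathbb P(z\oplus C\mid C)}{\mathbb P(z\oplus C)}+\log_2\frac1{\mathbb P(|z|\mid z\oplus C)}.
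$$

The first term is a sum of $k$ bounded independent variables, each with mean $h(p)-h(q)=R$. The second exceeds $k^{2/3}/2$ with probability at most $(k+1)2^{-k^{2/3}/2}$. The real and ideal transcripts, codebook included, are therefore at total variation distance $o(1)$, uniformly in $x$. Hence the real protocol is $(\varepsilon,o(1))$-private. ∎
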